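\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\tO}{\widetilde{O}}

\title{Reward-free Reinforcement Learning under Monotone Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward-free reinforcement learning takes a number of episodes that is at most polylogarithmic in the horizon $H$ when the transition kernel is stationary, and linear in $H$ when the kernel varies arbitrarily with the step. We ask what happens when the environment \emph{ages} during an episode, so that each transition probability is an unknown monotone function of the step. Such a kernel has as many free parameters as an arbitrary one. Nevertheless, we give an efficient algorithm that explores for $\mathrm{poly}(S,A,\log(H/\epsilon))/\epsilon^3$ episodes and then returns an $\epsilon$-optimal policy for every reward whose total is bounded by $1$. Here $S$ and $A$ are the numbers of states and actions. Lower bounds of order $\epsilon^{-3}$ and $\log H$ hold.

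The usual route to such a guarantee is to estimate the values of all policies at once. We show that this is exponentially more expensive in terms of $H$: it costs $S^2AH^{1/3}/\epsilon^3$ episodes for Markov policies and $S^2AH^{1/2}/\epsilon^3$ for history-dependent ones, in the leading term, with nearly matching lower bounds. Our main tool is a new inequality. A bounded function of time and state that remains a supermartingale under every time shift has expected variation $\mathrm{poly}(S,\log H)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In reward-free reinforcement learning (RL), an agent explores without seeing rewards and must afterwards plan for any reward it is given \citep{jin}. Suppose that the total reward of an episode is at most $1$. \citet{sstp} proved that $\tO(S^2A/\epsilon^2)$ episodes suffice, with only logarithmic dependence on the horizon $H$. As they point out, this relies on the kernel being the same at every step. For arbitrary step-dependent kernels the complexity is $\widetilde\Theta(HS^2A/\epsilon^2)$ \citep{menard,ridel}.

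Yet exact stationarity is least plausible when episodes are long. Tools wear, batteries drain, patients grow older and offers expire. These changes can be large, gradual or abrupt, but they go in one direction. We therefore ask:
\begin{center}
\emph{Is a long horizon still cheap if the transition probabilities are merely monotone in the step?}
\end{center}
Counting parameters suggests that it is not, since monotone kernels form a full-dimensional subset of all kernels. The answer turns out to depend on whether one wants to \emph{optimize} or to \emph{evaluate}.

\subsection{Our Contribution}

We design an algorithm, \textbf{G}uided \textbf{R}efinement + \textbf{O}ptimistic \textbf{P}lanning (GROP). It is not told the directions, sizes or times of the changes. Below, $\tO$ hides powers of $\log(SAH/(\epsilon\delta))$, and $C,c>0$ are universal constants.

\begin{theorem}[Planning]\label{thm:plan}
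Let $\epsilon,\delta\in(0,1)$ and let the kernel be monotone (Assumption~\ref{as:mono}). GROP explores for
\[
\tO\left(\frac{S^{22}A^2}{\epsilon^3}+\frac{S^{44}A^4}{\epsilon^2}\right)
\]
episodes. With probability at least $1-\delta$, it then returns an $\epsilon$-optimal policy for every non-negative, possibly step-dependent reward with total at most $1$. Its running time is polynomial in $S,A,H,1/\epsilon,\log(1/\delta)$.
\end{theorem}

The best bound previously available for these kernels is the general one, which is linear in $H$. The next result shows that the form of Theorem~\ref{thm:plan} is forced.

\begin{proposition}\label{prop:limits}
Let $S=4$, $A=2$, $\delta=1/2$ and $\epsilon\le c$. For monotone kernels, planning needs (i) $\Omega(\log H)$ episodes, and (ii) $\Omega(\epsilon^{-3})$ episodes if $H\ge1/\epsilon$. (iii) If each transition probability may change direction once, it needs $\Omega(H)$ episodes.
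\end{proposition}

The analyses of \citet{jin}, \citet{kaufmann} and \citet{menard} show that the values of \emph{all} policies are estimated well. No such analysis can prove Theorem~\ref{thm:plan}.

\begin{theorem}[Evaluation, upper bound]\label{thm:eval}
For monotone kernels, after
\[
\tO\left(\frac{S^2AH^{\alpha}}{\epsilon^3}+\frac{S^{44}A^4}{\epsilon^2}\right)
\]
episodes and with probability at least $1-\delta$, GROP estimates within $\epsilon$ the value of every policy under every reward as above. Here $\alpha=1/3$ for Markov policies and $\alpha=1/2$ for history-dependent policies.
\end{theorem}

\begin{theorem}[Evaluation, lower bound]\label{thm:lower}
Let $d\ge1$ be an integer, $S\ge C$, $A\ge3$, $\delta=1/2$, $\epsilon\le c$ and $\bar H:=H/\ln S\ge C^d$. For monotone kernels:
\begin{enumerate}
\item[(a)] If $S\ge Cd\bar H^{1/(3d)}$ and $\epsilon\ge\bar H^{-2/3}$, evaluating all Markov policies needs $c^dS^2A\bar H^{1/3}/\epsilon^3$ episodes.
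\item[(b)] If $\epsilon\ge\bar H^{-1/2}$, evaluating all history-dependent policies needs $cS^2A\bar H^{1/2}/\epsilon^3$ episodes.
\end{enumerate}
\end{theorem}

Thus the first term of Theorem~\ref{thm:eval} is optimal in all four parameters up to logarithms, provided in case (a) that $H$ is at most a fixed power of $S$. The thresholds on $\epsilon$ are, up to logarithms, where this term meets $HS^2A/\epsilon^2$. Taking $d=\lceil\ln H/\ln\ln H\rceil$ gives an exponential separation. For $S=\Theta(\log^2H)$, $A=3$ and a small constant $\epsilon$, planning for all rewards takes $\mathrm{polylog}(H)$ episodes, while evaluating all Markov policies takes $H^{1/3\pm o(1)}$.

The powers of $S$ and $A$ in Theorem~\ref{thm:plan}, and in the second term of Theorem~\ref{thm:eval}, are large. We have not optimized them and do not claim that they are tight.

\section{Related Work}\label{sec:rel}

\begin{table}[t]
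\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Kernel}&\textbf{Task}&\textbf{Episodes}&\textbf{Source}\\\hline\hline
Stationary&Planning&$S^2A/\epsilon^2$&\citet{sstp}\\\hline
Arbitrary&Planning&$HS^2A/\epsilon^2$&\citet{menard}\\\hline
Monotone&Planning&$\mathrm{poly}(S,A)/\epsilon^3$&Theorem~\ref{thm:plan}\\\hline
Monotone&Evaluation, Markov&$H^{1/3}S^2A/\epsilon^3$&Theorems~\ref{thm:eval} and \ref{thm:lower}\\\hline
Monotone&Evaluation, history-dependent&$H^{1/2}S^2A/\epsilon^3$&Theorems~\ref{thm:eval} and \ref{thm:lower}\\\hline
\end{tabular}
\caption{Leading terms, without logarithmic factors, when the total reward is at most $1$.}
\end{table}

\paragraph{Reward-Free RL.}
For arbitrary kernels, the bound of \citet{jin} was improved by \citet{kaufmann} and \citet{menard}, and \citet{ridel} proved the matching lower bound. We borrow the idea of sampling in stages and the soft truncation of visit counts from \citet{sstp}, and the bonus of order $1/n$ from \citet{menard}. Work on non-stationary RL, such as \citet{darling}, concerns changes \emph{between} episodes. Here all episodes take place in the same MDP.

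\paragraph{Dependency on $H$.}
For a stationary kernel and a fixed reward, \citet{wang} obtained logarithmic dependence on $H$, and \citet{li}, \citet{zjd} and \citet{zhou} removed the dependence altogether. The closest precursor of our main tool is the total-deviation bound of \citet{zhou}. They show that if both the kernel and the reward are stationary, the martingale part of $V_h^*(s_h)$ has expected variation at most $2S$. Their proof rests on the inequality $V^*_h\ge V^*_{h+1}$, which can fail once the reward or the kernel depends on the step. Lemmas~\ref{lem:shift} and \ref{lem:var} need no monotonicity of the values. Classical bounds for relative perturbations \citep{ocinneide} concern stationary distributions and time-independent perturbations.

\paragraph{Other Tools.}
The exponent $1/3$ comes from the coin problem. \citet{bgz} showed that narrow read-once branching programs of length $n$ can detect a bias down to about $n^{-1/3}$, and no further. Our lower bound uses a recursive amplifier in the spirit of theirs. Our upper bound uses the ``spread'' potential of \citet{overhang}. Bracketing a monotone function by averages on either side is standard in statistics \citep{dumbgen}, and we update our rough model by halving \citep{littlestone}.

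\section{Preliminaries}\label{sec:pre}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\Delta X_h=X_{h+1}-X_h$ and $pV=\sum_sp(s)V(s)$. A \emph{window} is a non-empty set of consecutive steps. The constants $C,c$ may change from line to line. We set $L=\ln(C_\star SAH/(\epsilon\delta))$, where the constant $C_\star$ is fixed last, so that the logarithm of every other constant is at most $L$ in absolute value.

\paragraph{Episodic Reinforcement Learning.}
The MDP has $S\ge2$ states, $A$ actions, horizon $H$ and initial state $s_1$. (An unknown initial distribution costs one more state and one more step.) Action $a$ in state $s$ at step $h$ leads to a state drawn from $P_{h,s,a}$. For a \emph{triple} $z=(s,a,s')$ we write $p_h(z)=P_{h,s,a}(s')$. Policies that are returned or evaluated are deterministic. A policy is \emph{Markov} if its action depends only on $(h,s_h)$. We write $\E_h$ for expectation given $(s_1,a_1,\dots,s_h,a_h)$.

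\begin{assumption}[Monotone Drift]\label{as:mono}
For each triple $z$, the sequence $p_1(z),\dots,p_H(z)$ is non-decreasing or non-increasing.
\end{assumption}

\begin{assumption}[Bounded Total Reward]\label{as:rew}
We have $r_h(s,a)\ge0$, and $\sum_{h=1}^Hr_h(s_h,a_h)\le1$ almost surely under every policy.
\end{assumption}

We call $V=(V_1,\dots,V_{H+1})$ \emph{superharmonic} for $P$ if it takes values in $[0,1]$ and $V_h(s)\ge P_{h,s,a}V_{h+1}$ for all $h,s,a$.

\paragraph{Reward-Free Reinforcement Learning.}
The agent first explores for $K$ episodes, in any adaptive and randomized way. In \emph{planning}, it must then map each reward satisfying Assumption~\ref{as:rew} to an $\epsilon$-optimal policy. In \emph{evaluation}, it must map each such reward and each policy to a number within $\epsilon$ of the expected total reward. With probability $1-\delta$, all answers must be correct simultaneously.

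\paragraph{Soft Truncation.}
For a non-negative array $b=(b_h(s,a))$, put
\[
F_b=1-\exp\Big(-\sum_{h=1}^Hb_h(s_h,a_h)\Big),\qquad u(b)=\sup_\pi\E^\pi F_b .
\]
This is the largest probability of absorption in an auxiliary MDP that is killed at rate $b$. We will use that $F_b$ is monotone and subadditive in $b$, that $F_{tb}\le tF_b$ for $t\ge1$, and that $F_b\le\min\{1,\sum_hb_h(s_h,a_h)\}\le2F_b$.

\section{Technique Overview}\label{sec:tec}

\subsection{Planning Phase}

\subsubsection{A Sufficient Condition}
Apart from negligible values, a monotone sequence of probabilities is within relative error $\zeta$ of a step function with $\tO(1/\zeta)$ pieces. So we aim to learn about $S^2A/\zeta$ parameters and accept a relative bias $\zeta$. We only use values $\zeta\in(0,1)$ with $\ln(1/\zeta)=O(L)$.

\begin{condition}\label{cond}
The agent knows closed intervals $\mathcal C_h(z)\ni p_h(z)$ and numbers $w_h(z)\ge0$ such that:\\
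(1) writing $p=p_h(z)$ and $w=w_h(z)$, every $q\in\mathcal C_h(z)$ satisfies
\[|q-p|\le C\big(\zeta\min\{p,1/S\}+w\sqrt p+w^2\big);\]
(2) $u(\beta)\le\epsilon^2$, where $\beta_h(s,a)=\sum_{s'}w_h(s,a,s')^2$.
\end{condition}

\subsubsection{Controlling the Bias by Time Shifts}
The terms with $w$ are handled by the law of total variance. The bias costs about $\zeta\,\E\sum_h|\Delta X_h|$, where $X_h=V_h(s_h)$ is the estimated value along the trajectory. Total variance bounds this sum only by $O(\sqrt H)$. Even for a Markov policy on few states, it can be as large as $H^{1/3-o(1)}$.

An \emph{optimal} value function has an extra symmetry. While the kernel is nearly constant, whatever a policy does at step $h$ could also be done at step $h+\sigma$. Hence $V_{h+\sigma}(s_h)$ is nearly a supermartingale for every shift $\sigma$. This alone forces the variation to be small.

\begin{lemma}[Shift inequality]\label{lem:shift}
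Let $s_0,\dots,s_n$ be any adapted process with values in a set $\mathcal S$ of size $S\ge2$. Let $V_t:\mathcal S\to[0,1]$, $t\in\mathbb Z$, be deterministic functions. Put $X^\sigma_h=V_{h+\sigma}(s_h)$ and
\[
B=\sup_{\sigma\in\mathbb Z}\E\sum_{h<n}|\Delta X_h^\sigma|,\qquad D=1+\sup_{\sigma\in\mathbb Z}\E\sum_{h<n}\big|\E_h\Delta X^\sigma_h\big| .
\]
Then $B\le C_0S^9\ln^5(2n)\,D$ for a universal constant $C_0\geq1$.
\end{lemma}

The proof splits $V$ into frequency bands in time. The process revisits a state within every $S$ steps, which bounds the amplitude of each band in terms of $B$. A convexity argument then bounds the variation of each band in terms of $\sqrt{BD}$, and the inequality closes on itself.

\subsection{Sampling Phase}
Plain optimism can explore badly here. If a probability jumps somewhere in a long window, an optimistic agent may probe the steps from left to right and spend $H$ episodes. We instead halve all unresolved windows together, in $O(\log H)$ stages. A window is resolved once it lies between two equally well sampled windows with similar estimates.

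To reach the windows, the agent needs a model of steps that are not yet resolved. It plans in a guess, which we call the \emph{guide}, and restarts when the data contradict it. Each contradiction halves the range of possible values of some change time. Reaching a window is a planning problem, so by Lemma~\ref{lem:shift} the guide needs only relative accuracy $1/\mathrm{poly}(S,A,L)$. Hence there are few restarts.

\section{Algorithm and Proofs}\label{sec:pro}

For a small constant $c_1$ and a large constant $C_1$, the parameters are
\begin{gather*}
\Gamma=C_0S^9\ln^5(2SH),\qquad\theta=\frac1{16\Gamma},\qquad\Lambda=CS^2AL\Gamma^2,\qquad\eta=\frac{c_1}{L\Lambda},\qquad\iota=CL,\\
N_0=\Big\lceil\frac{C_1S^2AL^7}{\eta\epsilon^2}\Big\rceil,\qquad N_1=\Big\lceil\frac{C_1S^2AL^5}{\zeta\epsilon^2}\Big\rceil,\qquad\lambda_0=\frac1{N_0+N_1}.
\end{gather*}
Note that $\Lambda$ and $1/\eta$ are $\tO(S^{20}A)$. Define \emph{levels} $y_i=(N_0H+1)^{-1/2}(1+\eta)^i$ for $0\le i\le m$, where $m\le CL/\eta$ is the first index with $y_m\ge1$. A \emph{guide} is an array $x_h(z)$ of levels that is monotone in $h$ for each $z$. It is a guess for $\sqrt{p_h(z)}$, and its kernel is
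\[\hat P_{h,s,a}(s')=\frac{x_h(s,a,s')^2}{\sum_{s''}x_h(s,a,s'')^2}.\]

\begin{algorithm}[t]
\caption{\textsc{Main Algorithm: Guided Refinement + Optimistic Planning}}\label{alg:main}
\begin{algorithmic}[1]
\Repeat
\State Build a guide $x$ from all records so far (Section~\ref{sec:guide}).
\State Run \textsc{Refine}$(x,\eta,N_0)$.
\Until{$x$ fits every record of this run, or $CS^2AL^2/\eta$ runs have been made}
\State $(\mathcal C,w)\leftarrow$ \textsc{Refine}$(x,\zeta,N_1)$.
\State Answer each query by the recursion \eqref{eq:plan}.
\end{algorithmic}
\end{algorithm}

The analysis has one main lemma for each phase.

\begin{lemma}\label{lem:sample}
Algorithm~\ref{alg:main} uses $\tO\big(S^2A/(\zeta\epsilon^2)+S^{44}A^4/\epsilon^2\big)$ episodes. With probability at least $1-\delta$, its output $(\mathcal C,w)$ satisfies Condition~\ref{cond}.
\end{lemma}

\begin{lemma}\label{lem:plan}
Under Condition~\ref{cond}, for every reward satisfying Assumption~\ref{as:rew}, the recursion \eqref{eq:plan} has error at most $C(\zeta G+\epsilon)$. Here $G=\Lambda$ for planning, $G=H^{1/3}$ for evaluating a Markov policy, and $G=H^{1/2}$ for evaluating any policy.
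\end{lemma}

Taking $\zeta=\epsilon/G$ and rescaling $\epsilon$ by a constant proves Theorems~\ref{thm:plan} and \ref{thm:eval}. Only the evaluation of history-dependent policies takes more than polynomial time. Both lemmas use the following consequence of Lemma~\ref{lem:shift}.

\begin{lemma}\label{lem:var}
Let $\tilde P$ be $P$ or the kernel of a guide, and let $V$ be superharmonic for $\tilde P$. Let $R$ be a kernel with $|R-\tilde P|\le\theta\tilde P$ entrywise. Under $R$, for any policy and starting from any step and history, $X_h=V_h(s_h)$ satisfies $\E\sum_h|\Delta X_h|\le\Lambda$.
\end{lemma}

\begin{proof}
We cut $[H]$ into at most $CS^2AL/\theta$ windows so that, for $h,t$ in the same window,
\begin{equation}\label{eq:epoch}
|\tilde P_t-\tilde P_h|\le\theta\tilde P_h+1/(SH)\quad\text{entrywise}.
\end{equation}
For $P$, cut whenever some $\lfloor\frac2\theta\ln(p_h(z)+\frac1{SH})\rfloor$ changes. For a guide, cut whenever some $\lfloor\frac8\theta\ln x_h(z)\rfloor$ changes. By monotonicity each triple causes at most $CL/\theta$ cuts.

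Fix a window $[h_0,h_1]$. Redefine $V_t$ to be $1$ for $t<h_0$ and $0$ for $t>h_1+1$, and apply Lemma~\ref{lem:shift} to $s_{h_0},\dots,s_{h_1+1}$. For every $t=h+\sigma$ we have $V_t(s_h)\ge\tilde P_{t',s_h,a_h}V_{t+1}$, where $t'$ is the point of the window nearest to $t$. By \eqref{eq:epoch}, $|R_h-\tilde P_{t'}|\le4\theta R_h+1/(SH)$. Therefore
\[
\E_h\Delta X_h^\sigma\le(R_{h,s_h,a_h}-\tilde P_{t',s_h,a_h})\big(V_{t+1}-V_t(s_h)\big)\le4\theta\,\E_h|\Delta X^\sigma_h|+1/H .
\]
So the positive parts of the drifts have expected sum at most $4\theta B+1$. Since $X^\sigma\in[0,1]$, the negative parts exceed this by at most $1$. Thus $D\le4+8\theta B$, and $B\le\Gamma D$ gives $B\le8\Gamma$. Summing over windows finishes the proof.
\end{proof}

\subsection{Sampling Phase: Proof of Lemma~\ref{lem:sample}}

\subsubsection{Planning in a Guide}
Fix a guide. For $b\ge0$, let $U_{H+1}=0$ and
\[
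U_h(s)=\max_a\big\{1-e^{-b_h(s,a)}(1-\hat P_{h,s,a}U_{h+1})\big\}.
\]
Then $U$ is superharmonic for $\hat P$. The largest expectation of $F_b$ under $\hat P$ is $\hat u(b):=U_1(s_1)$, and it is attained by the greedy policy $\pi_b$. We measure the error of the guide by
\[
\err_h(s,a)=\sum_{z=(s,a,\cdot)}\Big(\big|\sqrt{p_h(z)}-x_h(z)\big|-4\eta\,x_h(z)\Big)_+^2 .
\]

\begin{lemma}\label{lem:transfer}
For every $b\ge0$, with expectations taken in the true MDP,
\[
u(b)\le C\big(\hat u(b)+\hat u(\err)+\lambda_0\big),\qquad
\hat u(b)\le C\big(\E^{\pi_b}[F_b+F_{\err}]+\lambda_0\big).
\]
\end{lemma}

\begin{proof}
For each $(h,s,a)$, let $v$ be the coordinatewise projection of the unit vector $\sqrt{P_{h,s,a}}$ onto $[(1-4\eta)x,(1+4\eta)x]$. Put $R_{h,s,a}=v^2/\|v\|_2^2$. Then
\begin{equation}\label{eq:R}
|R-\hat P|\le20\eta\min\{R,\hat P\},\qquad\big\|\sqrt{R_{h,s,a}}-\sqrt{P_{h,s,a}}\big\|_2^2\le4\,\err_h(s,a).
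\end{equation}
Run any policy under $R$. Put $X_h=U_h(s_h)$, $d_h=|(R-\hat P)_{h,s_h,a_h}U_{h+1}|$ and $\bar d=\E_R\sum_hd_h$. By \eqref{eq:R}, $\bar d\le20\eta\,\E_R\sum_h|\Delta X_h|$. The process $X_h-\sum_{t<h}d_t$ is a supermartingale, so $X$ ever exceeds $\lambda$ with probability at most $(X_1+\bar d)/\lambda$. Decompose
\[
X_h=\min\{X_h,\lambda_0\}+\sum_\lambda\big(\min\{X_h,2\lambda\}-\lambda\big)_+ ,
\]
where $\lambda$ runs over the $O(L)$ numbers $\lambda_0,2\lambda_0,4\lambda_0,\dots$ below $1$. By Jensen's inequality, $\min\{U/t,1\}$ is superharmonic for all $t>0$. So by Lemma~\ref{lem:var} the first term has expected variation at most $\lambda_0\Lambda$. The term indexed by $\lambda$ is zero until $X$ exceeds $\lambda$. It then jumps by at most $\lambda$, and its later variation has conditional expectation at most $2\lambda\Lambda$. Hence $\bar d\le C\eta L\Lambda(\lambda_0+X_1+\bar d)$. For small $c_1$, this gives $\bar d\le(\hat u(b)+\lambda_0)/2$.

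The process $1-\exp(-\sum_{t<h}b_t(s_t,a_t))(1-X_h)$ goes from $\hat u(b)$ to $F_b$. Its drift under $R$ is at most $d_h$ for every policy, and at least $-d_h$ for $\pi_b$. Thus
\[
\sup_\pi\E_R^\pi F_b\le\tfrac32\hat u(b)+\tfrac12\lambda_0,\qquad\E_R^{\pi_b}F_b\ge\tfrac12\hat u(b)-\tfrac12\lambda_0 .
\]
Finally, by \eqref{eq:R} and Lemma~\ref{lem:hell}, every policy satisfies $\E F_b\le C\,\E_R[F_b+F_{\err}]$ and $\E_RF_b\le C\,\E[F_b+F_{\err}]$. Both claims follow.
\end{proof}

\subsubsection{Refining the Windows}
\textsc{Refine}$(x,\kappa,N)$ works in stages of $N$ episodes. Put $\rho=(NH+1)^{-1/2}$ and $\Phi(y)=\ln(y+\rho)+Sy^2$. The \emph{bins} are the maximal subintervals of $[0,1]$ on which $\lfloor\Phi/\kappa\rfloor$ is constant.

Fix a triple $z=(s,a,s')$ and a window $I$. Let $n_I$ count the visits to $(s,a)$ at steps in $I$ during the current stage, and let $n_I'$ count those followed by $s'$. At the end of the stage, \emph{every} pair $(z,I)$ yields a \emph{record}
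\[
\mathcal R_I=\Big[\sqrt{n_I'/n_I}-w_I,\ \sqrt{n'_I/n_I}+w_I\Big]\cap[0,1],\qquad w_I=\sqrt{\iota/(n_I+1)},
\]
where $0/0=0$. The \emph{tier} of $I$ is $\lfloor\log_2(n_I+1)\rfloor$.

\begin{algorithm}[t]
\caption{\textsc{Refine}$(x,\kappa,N)$}\label{alg:refine}
\begin{algorithmic}[1]
\State For each triple, make $[H]$ its only active window.
\While{some window is active}\Comment{one stage; all counts start at zero}
\For{$k=1,\dots,N$}
\State $b_h^k(s,a)\leftarrow\sum_{s'}\sum_{I\ni h\text{ active for }(s,a,s')}1/(n_I+1)$.
\State Play one episode with $\pi^k=\pi_{b^k}$ and update the counts.
\EndFor
\For{each triple $z$ and each of its active windows $I$, simultaneously}
\If{$|I|=1$} retire $I$ with \emph{bracket} $\mathcal R_I$.
\ElsIf{$z$ has active windows $I^-<I<I^+$ in one tier, and one bin meets both $\mathcal R_{I^\pm}$}
\State Retire $I$ with bracket $\mathrm{conv}(\mathcal R_{I^-}\cup\mathcal R_{I^+})$.
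\Else{} replace $I$ by its two halves.
\EndIf
\State If $I$ retired, set $w_h(z)=w_I$ and $\mathcal C_h(z)=\{y^2:y\in\text{bracket}\}$ for all $h\in I$.
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

A run has at most $\lceil\log_2H\rceil+1$ stages. By Lemma~\ref{lem:conc} and a union bound, with probability $1-\delta$ the following hold in all stages of all runs. We assume them from now on.
\begin{enumerate}
\item[(G1)] Each record $\mathcal R_I$ contains a number between $\min_{h\in I}\sqrt{p_h(z)}$ and $\max_{h\in I}\sqrt{p_h(z)}$.
\item[(G2)] If $Y_k$ is the value of $F_{b^k}$ in episode $k$, then $\sum_k\E^{\pi^k}F_{b^k}\le2\sum_kY_k+\iota$. The same holds for $F_{\err}$.
\end{enumerate}

\begin{lemma}\label{lem:refine}
The output of \textsc{Refine}$(x,\kappa,N)$ satisfies Condition~\ref{cond}(1) with $\zeta=\kappa$. Any two points $y,y'$ of the bracket of $I$ satisfy $|y-y'|\le2\kappa y+Cw_I$. Moreover,
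\[
\hat u(\beta)\le C\Big(\frac{S^2AL^5}{\kappa N}+L^2\bar e\Big),\qquad\text{where}\quad\bar e=\max_{\text{stages}}\frac1N\sum_{k=1}^N\E^{\pi^k}F_{\err}.
\]
\end{lemma}

\begin{proof}
By (G1) and monotonicity, the bracket of $I$ contains $\sqrt{p_h(z)}$ for all $h\in I$. Write $w=w_I\ge\rho$. Since $w_{I^\pm}\le\sqrt2w$, any two points $y,y'$ of the bracket are within $3w$ of points $\bar y,\bar y'$ of a single bin. By the definition of $\Phi$,
\[|\bar y-\bar y'|\le2\kappa(\bar y+\rho),\qquad|\bar y^2-\bar y'^2|\le\kappa/S.\]
Hence $|y-y'|\le2\kappa y+Cw$, and all four numbers are at most $C(y+w)$. It follows that
\[|y^2-y'^2|\le Cw(y+w)+\min\{C\kappa(y+w)^2,\kappa/S\}.\]
With $y=\sqrt{p_h(z)}$, this gives Condition~\ref{cond}(1).

Next we count active windows. A \emph{cell} of $z$ is a maximal window on which $\sqrt{p_h(z)}$ stays in one bin. There are at most $2+(CL+S|p_H(z)-p_1(z)|)/\kappa$ of them. Since $\sum_{s'}|p_H-p_1|\le2$ for each $(s,a)$, all triples together have at most $CS^2AL/\kappa$ cells. The active windows of a triple are disjoint, so each boundary between cells is crossed by at most one. Among the active windows inside one cell and in one tier, all but the first and the last retire, by (G1). There are $O(L)$ tiers, so each stage has at most $M=CS^2AL^2/\kappa$ active pairs $(z,I)$.

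Fix a stage, and let $n_I^k$ be the count before episode $k$. Since $\min\{1,t\}\le2\ln(1+t)$, the realized values satisfy
\[
\sum_kF_{b^k}\le\sum_{(z,I)\text{ active}}\ \sum_k\min\Big\{1,\frac{n_I^{k+1}-n_I^k}{n_I^k+1}\Big\}\le2M\ln(NH+1).
\]
The bonus $b^{N+1}$ at the end of the stage is at most every $b^k$. So Lemma~\ref{lem:transfer} and (G2) give $N\hat u(b^{N+1})\le C(ML+N\bar e)$. Finally, $\beta$ is at most $\iota$ times the sum of $b^{N+1}$ over the $O(L)$ stages, and subadditivity finishes the proof.
\end{proof}

\subsubsection{Finding a Guide}\label{sec:guide}
A guide \emph{fits} a record $\mathcal R_I$ of $z$ if
\begin{equation}\label{eq:fit}
\min_{h\in I}x_h(z)\le\max\mathcal R_I\qquad\text{and}\qquad(1+\eta)\max_{h\in I}x_h(z)\ge\min\mathcal R_I .
\end{equation}
Each triple is treated separately and is first presumed non-decreasing. For $i\in[m]$, use all its records so far to set
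\[
t_i^-=1+\max\{\min I:\ \max\mathcal R_I<y_i\},\qquad t_i^+=\min\{\max I:\ \min\mathcal R_I\ge y_i\},
\]
with $t^-_i=1$ or $t^+_i=H+1$ if there is no such record. Let $t_i=\lfloor(t_i^-+t_i^+)/2\rfloor$, $t_0=1$ and
\[x_h(z)=\max\{y_i:t_i\le h\}.\]
As $t_i$ is non-decreasing in $i$, we have $x_h(z)\ge y_i$ exactly when $h\ge t_i$. If ever $t_i^->t_i^+$ for some $i$, the triple switches permanently to the same rule with time reversed.

\paragraph{The loop ends with a fitting guide.}
If $p_h(z)$ is non-decreasing, then by (G1) the interval $[t_i^-,t_i^+]$ contains the first step at which $\sqrt{p_h(z)}\ge y_i$ (or $H+1$ if there is none). So a triple switches only if it is non-increasing, and its intervals never become empty afterwards.

Suppose that the first inequality in \eqref{eq:fit} fails, with $\min_Ix=y_i$. Then $i\ge1$, because $\max\mathcal R_I\ge y_0$. Also $\min I\ge t_i$, so the new record raises $t^-_i$ above $t_i$. Suppose that the second inequality fails, with $\max_Ix=y_{i-1}$. Then $i\le m$ and $\max I<t_i$, so the new record lowers $t_i^+$ below $t_i$. Either way, $[t_i^-,t_i^+]$ loses at least half of its integers. This can happen at most $2S^2Am(\log_2(H+1)+1)$ times, which is less than the cutoff in Algorithm~\ref{alg:main}.

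\paragraph{A fitting guide is accurate on the data.}
Consider one stage of the last run of the loop. Fix $z=(s,a,s')$ and $i$, and let $W=\{h:x_h(z)=y_i\}$. Sort the visits to $(s,a)$ at steps in $W$ by $p_h(z)$, and let $p$ be the $j$-th largest value. The set $I=\{h\in W:p_h(z)\ge p\}$ is a window with $n_I\ge j$. By (G1) and \eqref{eq:fit},
\[\sqrt p\le\min\mathcal R_I+2w_I\le(1+\eta)y_i+2\sqrt{\iota/j}.\]
In the same way, the $j$-th smallest value satisfies $\sqrt p\ge y_i-2\sqrt{\iota/j}$. So the pair $(z,i)$ contributes at most $8\iota\sum_{j\le N_0H}1/j\le CL^2$ to the sum of $\err$ over all visits of the stage. Summing over $(z,i)$ and using (G2), we get $\bar e\le CS^2AL^3/(\eta N_0)$. By Lemma~\ref{lem:refine}, the array $\beta$ of this run satisfies $\hat u(\beta)\le C\epsilon^2/(C_1L^2)$.

\paragraph{A fitting guide is accurate under every policy.}
Let $h$ lie in a retired window $I$ of $z$ in that run. The guide is monotone and fits the records that define the bracket. Hence $x_h(z)$ is at most the upper end of the bracket, and $(1+\eta)x_h(z)$ is at least its lower end. So the bracket contains both $\sqrt{p_h(z)}$ and a point of $[x_h(z),(1+\eta)x_h(z)]$. Lemma~\ref{lem:refine} with $\kappa=\eta$ gives $|\sqrt{p_h(z)}-x_h(z)|\le4\eta x_h(z)+Cw_I$. Thus $\err\le C\beta$ everywhere, and with Lemma~\ref{lem:transfer},
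\begin{equation}\label{eq:errsmall}
\hat u(\err)+u(\err)\le C\epsilon^2/(C_1L^2).
\end{equation}

\paragraph{The final run.}
In \textsc{Refine}$(x,\zeta,N_1)$ we have $\bar e\le u(\err)$. So Lemma~\ref{lem:refine} gives Condition~\ref{cond}(1) and $\hat u(\beta)\le C\epsilon^2/C_1$ for the new array $\beta$. Lemma~\ref{lem:transfer} and \eqref{eq:errsmall} then give $u(\beta)\le\epsilon^2$ when $C_1$ is large. The number of episodes is $O(L)\cdot(N_1+N_0S^2AL^2/\eta)$, as claimed.\qed

\subsection{Planning Phase: Proof of Lemma~\ref{lem:plan}}

Let $\mathcal P_{h,s,a}$ be the set of distributions $q$ with $q(s')\in\mathcal C_h(s,a,s')$ for all $s'$. Put $V_{H+1}=0$ and
\begin{equation}\label{eq:plan}
Q_h(s,a)=\min\Big\{1,\ r_h(s,a)+\max_{q\in\mathcal P_{h,s,a}}qV_{h+1}\Big\}.
\end{equation}
For planning, set $V_h(s)=\max_aQ_h(s,a)$ and return the greedy policy $\pi$. To evaluate a given $\pi$, set $V_h(s)=Q_h(s,\pi_h(s))$ and return $V_1(s_1)$. If $\pi$ is history-dependent, $V$ and $Q$ are indexed by histories.

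Run $\pi$ in the true MDP and let $X_h=V_h(s_h)$. The true row belongs to $\mathcal P_{h,s,a}$, and true values are at most $1$ wherever they can be reached. By backward induction, $X_1$ is therefore at least the optimal value (in planning) or the value of $\pi$ (in evaluation). It remains to bound $X_1-\E\sum_hr_h$.

The process $X$ is a supermartingale in $[0,1]$. Let $v_h$ be the conditional variance of $X_{h+1}$. Then
\begin{equation}\label{eq:ltv}
\E\sum_hv_h=\E\sum_h\big(X_h^2-(\E_hX_{h+1})^2\big)-X_1^2\le2X_1-X_1^2\le1 .
\end{equation}
Write $\beta_h=\beta_h(s_h,a_h)$ and
\[
g_h=\sum_{s'}\min\{P_{h,s_h,a_h}(s'),1/S\}\,\big|V_{h+1}(s')-\E_hX_{h+1}\big|.
\]
Condition~\ref{cond}(1) and the Cauchy--Schwarz inequality give
\[
X_h\le r_h+\E_hX_{h+1}+C\big(\zeta g_h+\sqrt{\beta_hv_h}+\beta_h\big).
\]
Let $\tau$ be the first step with $\sum_{h\le\tau}\beta_h>1$, or $H+1$ if there is none. By Condition~\ref{cond}(2), both $\Prob(\tau\le H)$ and $\E\sum_{h<\tau}\beta_h$ are at most $2\epsilon^2$. Summing over $h<\tau$ and using \eqref{eq:ltv},
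\[
X_1-\E\sum_hr_h\le C\Big(\zeta\,\E\sum_hg_h+\epsilon\Big).
\]
In planning, $V$ is superharmonic for $P$ and $g_h\le2\E_h|\Delta X_h|$, so $\E\sum_hg_h\le2\Lambda$ by Lemma~\ref{lem:var}. For any policy, $g_h\le\sqrt{v_h}$, so $\E\sum_hg_h\le\sqrt H$ by \eqref{eq:ltv}. The next lemma settles the remaining case.

\begin{lemma}\label{lem:cube}
If $\pi$ is Markov, then $\E\sum_hg_h\le CH^{1/3}$.
\end{lemma}

\begin{proof}
Let $\mu_h(s)=P_{h,s,\pi_h(s)}V_{h+1}$, and let $(\tilde s_h,\tilde X_h)$ be an independent copy of the process. Put
\[D_h=\E|X_{h+1}-\tilde X_{h+1}|-\E|\mu_h(s_h)-\mu_h(\tilde s_h)|.\]
The subtracted term is at least $\E|X_h-\tilde X_h|-2\E[X_h-X_{h+1}]$. By telescoping, $\sum_hD_h\le2$.

Fix $h$, write $\mu=\mu_h$, and let $d$ be the law of $s_h$. By Jensen's inequality, replacing $\tilde X_{h+1}$ by $\mu(\tilde s_h)$ can only decrease $D_h$. After this, each pair $(s,\tilde s)$ contributes a non-negative amount. If $\mu(\tilde s)\ge\mu(s)$, the amount is $2d(s)d(\tilde s)\,\E[(X_{h+1}-\mu(\tilde s))_+\mid s_h=s]$.

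Fix $\lambda>0$. Let $\phi(s)$ be the sum of $\min\{P_{h,s,\pi_h(s)}(s'),1/S\}$ over the states $s'$ with $V_{h+1}(s')-\mu(s)\in(\lambda,2\lambda]$, which we call the targets of $s$. Group the states by $\lfloor2\mu(s)/\lambda\rfloor$, and let $k_j$ be the number of targets of group $j$. A state is a target of at most three groups, so $\sum_jk_j\le3S$. Also, $\phi\le k_j/S$ on group $j$. Omitting groups with $k_j=0$, and writing $\bar\phi_h=\sum_sd(s)\phi(s)$, we get
\[
D_h\ge\lambda\sum_j\sum_{\substack{s,\tilde s\text{ in group }j\\\mu(\tilde s)\ge\mu(s)}}d(s)\phi(s)d(\tilde s)
\ge\lambda\sum_j\frac S{2k_j}\Big(\sum_{s\text{ in group }j}d(s)\phi(s)\Big)^2\ge\frac{\lambda\bar\phi_h^2}6 .
\]
Hence $\sum_h\bar\phi_h\le\sqrt{12H/\lambda}$. By \eqref{eq:ltv}, also $\sum_h\bar\phi_h\le\lambda^{-2}$. The same bounds hold for downward jumps. Summing over dyadic $\lambda$ gives $\E\sum_hg_h\le C\sum_\lambda\min\{\sqrt{H\lambda},1/\lambda\}\le CH^{1/3}$.
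\end{proof}

\newpage
\appendix
\paragraph{Organization.} Appendix~\ref{app:tec} collects standard tools. Appendix~\ref{app:shift} proves the shift inequality, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Technical Lemmas}\label{app:tec}

\begin{lemma}[\citealp{davis}]\label{lem:davis}
A real martingale with $M_0=0$ satisfies $\E\max_{h\le n}|M_h|\le C\,\E\big(\sum_{h<n}(\Delta M_h)^2\big)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $Y$ be the sum of $n$ adapted variables in $[0,1]$, and let $\mu$ be the sum of their conditional means. For $\ell\ge1$, we have $|\sqrt Y-\sqrt\mu|\le3\sqrt\ell$ with probability at least $1-2ne^{-\ell}$.
\end{lemma}
\begin{proof}
For $|\lambda|\le1$ we have $\E\exp(\lambda(Y-\mu)-\lambda^2\mu)\le1$. Apply Markov's inequality with $\lambda=\pm1/j$ for all $j\in[n]$. Choosing $j=\max\{1,\lceil\sqrt{\mu/\ell}\rceil\}$ gives $|Y-\mu|\le2\sqrt{\mu\ell}+\ell$, which implies the claim.
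\end{proof}

The next lemma is a truncated form of the usual Hellinger change of measure; see \citet{foster}.

\begin{lemma}\label{lem:hell}
Let $P,P'$ be any two kernels with $\|\sqrt{P_{h,s,a}}-\sqrt{P'_{h,s,a}}\|_2^2\le\gamma_h(s,a)$. For every policy and every function $f$ from trajectories to $[0,1]$, we have $\E_{P'}f\le2\E_Pf+28\,\E_PF_\gamma$.
\end{lemma}
\begin{proof}
Let $M_h$ be the expectation of $f$ when the history up to step $h$ is continued under $P'$. Put $\gamma_h=\gamma_h(s_h,a_h)$ and take expectations under $P$. Let $v=\E_h(\Delta M_h)^2$. The increment has mean zero under $P'$, and
\[|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2.\]
So $|\E_h\Delta M_h|\le2\sqrt{\gamma_hv}+\gamma_h$. The drift of $M+M^2$ is then at least $v-6\sqrt{\gamma_hv}-3\gamma_h\ge-12\gamma_h$. Stop at the first step $\tau$ with $\sum_{h\le\tau}\gamma_h>1$, or at $H+1$. This gives $M_1\le2\E f+2\Prob(\tau\le H)+12\,\E\sum_{h<\tau}\gamma_h\le2\E f+28\,\E F_\gamma$.
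\end{proof}

\section{Missing Proofs in Section~\ref{sec:tec}}\label{app:shift}
\subsection{Proof of Lemma~\ref{lem:shift}}

Since $B\le n$, we may assume $n\ge S^2$. Put $\ell=\ln(2n)$, $e(\xi)=e^{2\pi i\xi}$ and $\hat f(t)=\int f(\xi)e(-t\xi)\,d\xi$. Suppose that a smooth $f$ is supported on an interval of length $2/T$ and that $|f^{(j)}|\le MT^j$ for $j\le2$. Two integrations by parts give
\begin{equation}\label{eq:decay}
|\hat f(t)|\le CMT^{-1}(1+|t|/T)^{-2}.
\end{equation}

\paragraph{Frequency bands.}
Let $\mathcal F\subset\mathbb R/\mathbb Z$ be the set of fractions with denominator at most $S$. There are $O(S^2\ell)$ smooth functions $\psi$ on $\mathbb R/\mathbb Z$ that sum to $1$, each with a center $\alpha\in\mathcal F$ and a scale $T\in[S,n]$, such that:
\begin{enumerate}
\item[(a)] $\psi$ is supported within $1/T$ of $\alpha$, and $|\psi^{(j)}|\le CT^j$ for $j\le2$;
\item[(b)] if $T<n$, the support of $\psi$ is at distance at least $1/(6T)$ from $\mathcal F$.
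\end{enumerate}
To build them, take a smooth $\chi$ with $\chi=1$ on $(-\infty,1/3]$ and $\chi(t)+\chi(1-t)=1$. A gap of $\mathcal F$ has length $\gamma\in[S^{-2},S^{-1}]$. On it, $1=\chi(d/\gamma)+\chi(d'/\gamma)$, where $d,d'$ are the distances to its endpoints. Write
\[\chi(d/\gamma)=\sum_T\big[\chi(Td)-\chi(2Td)\big]+\chi(T^*d).\]
Here $T$ runs over the terms below $n$ of the sequence $1/\gamma,2/\gamma,4/\gamma,\dots$, and $T^*\in[n,2n)$ is the next term. Each difference is one $\psi$. The two remainders on either side of a point of $\mathcal F$ are joined into one $\psi$ with scale $n$.

Fix $\psi$ and define
\[
V_t^\psi(s)=\sum_{\sigma\in\mathbb Z}\hat\psi(\sigma)V_{t+\sigma}(s),\qquad Z_h=V_h^\psi(s_h)=\sum_\sigma\hat\psi(\sigma)X_h^\sigma .
\]
The processes $Z$ for the different $\psi$ add up to $X^0$. By \eqref{eq:decay}, $\sum_\sigma|\hat\psi(\sigma)|\le C$. Therefore
\begin{equation}\label{eq:Z}
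|Z_h|\le C,\qquad\E\sum_h|\Delta Z_h|\le CB,\qquad\E\sum_h|\E_h\Delta Z_h|\le CD .
\end{equation}
Split the $n$ steps into consecutive blocks $J$ of between $T$ and $4T$ steps. The symbols $\max_J$, $\min_J$ and $\osc_J=\max_J-\min_J$ range over all times of the block, including both endpoints. Let $Y$ be the real or the imaginary part of $Z$.

\paragraph{Step 1: amplitude.} We show that
\begin{equation}\label{eq:amp}
\E\sum_J\max_J|Z|\le C(SB+1).
\end{equation}
This is clear if $T=n$, so let $T<n$. For $p\in[S]$ put $\psi_p(\xi)=\psi(\xi)/(e(p\xi)-1)$. The zeros of the denominator lie in $\mathcal F$. So by (b), $|e(p\xi)-1|\ge cp/T$ on the support of $\psi$, and $|\psi_p^{(j)}|\le CT^{j+1}$ for $j\le2$. By \eqref{eq:decay}, $|\hat\psi_p(\sigma)|\le C(1+|\sigma|/T)^{-2}$. We also have $\hat\psi(\sigma)=\hat\psi_p(\sigma-p)-\hat\psi_p(\sigma)$. Hence, whenever $s_h=s_{h+p}$,
\[
Z_h=\sum_\sigma\hat\psi_p(\sigma)\big(V_{h+\sigma+p}(s_h)-V_{h+\sigma}(s_h)\big)=\sum_\sigma\hat\psi_p(\sigma)\big(X^\sigma_{h+p}-X_h^\sigma\big).
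\]
Any $S$ consecutive steps contain such a return. So $J$ contains at least $T/(2S)$ returns that use disjoint steps. Averaging over them,
\[
\min_J|Z|\le\frac{CS}T\sum_\sigma(1+|\sigma|/T)^{-2}\sum_{h\in J}|\Delta X_h^\sigma| .
\]
Summing over blocks and taking expectations gives $\E\sum_J\min_J|Z|\le CSB$. Since $\max_J|Z|\le\min_J|Z|+\sum_{h\in J}|\Delta Z_h|$, the bound \eqref{eq:amp} follows from \eqref{eq:Z}.

\paragraph{Step 2: oscillation.}
Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=1/(|y|+1/n)$. On the range of $Y$, both $|\varphi|$ and $|\varphi'|$ are at most $C\ell$. For $h\in J$, Taylor's formula gives
\[
\varphi(Y_{h+1})-\varphi(Y_h)-\varphi'(Y_h)\Delta Y_h\ge\frac{(\Delta Y_h)^2}{2(\max_J|Y|+1/n)} .
\]
By \eqref{eq:Z}, the left sides have expected sum at most $C\ell D$. The Cauchy--Schwarz inequality and \eqref{eq:amp} now give
\[\E\sum_J\Big(\sum_{h\in J}(\Delta Y_h)^2\Big)^{1/2}\le C\sqrt{\ell D(SB+1)}.\]
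In each block, split $Y$ into a martingale and its drift, and apply Lemma~\ref{lem:davis} to the martingale. The drifts contribute at most $CD$ in total, so
\begin{equation}\label{eq:osc}
\E\sum_J\osc_JY\le C\sqrt{\ell D(SB+1)}+CD .
\end{equation}

\paragraph{Step 3: variation along returns.}
Let $\psi_0=\psi(\alpha+\cdot)$, viewed as a function on $[-1/T,1/T]$. For integers $t$ we have $V_t^\psi(s)=e(t\alpha)f_s(t)$, where
\[f_s(t)=\sum_{j\in\mathbb Z}V_j(s)e(-j\alpha)\hat\psi_0(j-t)\]
is defined for all real $t$. Applying \eqref{eq:decay} to $(2\pi\xi)^k\psi_0(\xi)$ gives $|f_s^{(k)}|\le C(k+1)^2(2\pi/T)^k$. So on a block, the Taylor remainder of order $k$ is at most $C(k+1)^2(8\pi)^k/k!$. This is at most $n^{-2}$ for some $k=O(\ell)$.

Let $q\le S$ be the denominator of $\alpha$. Give time $h$ the \emph{color} $(s_h,h\bmod q)$. There are at most $S^2$ colors, and $e(h\alpha)$ is constant on each. Fix a block $J$ and a color. At the times of this color, $Y_h$ is within $n^{-2}$ of a real polynomial in $h$ with at most $k$ monotone pieces. Let $\Sigma$ be the sum of the absolute differences of $Y$ between consecutive times of this color in the block. Then
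\begin{equation}\label{eq:poly}
\Sigma\le2k\,\osc_JY+Ck|J|/n^2 .
\end{equation}

\paragraph{Step 4: from returns to single steps.}
This step is a discrete form of Tanaka's formula. Keep the block and the color fixed. Let $Y_h^*$ be the value of $Y$ at the latest time of this color in the block, up to and including $h$. Put $W_h=|Y_h-Y_h^*|$, and $W_h=0$ before the color first occurs. Once it has occurred,
\[W_{h+1}+|\Delta Y^*_h|=|Y_{h+1}-Y_h^*|.\]
If $h$ has the color, then $W_h=0$ and the right side is $|\Delta Y_h|$. Otherwise its conditional mean is at least $W_h-|\E_h\Delta Y_h|$. We sum over the block and use $W\le\osc_JY$ to get
\[
\E\sum_{h\in J\text{ of this color}}|\Delta Y_h|\le\E\Big[\osc_JY+\Sigma+\sum_{h\in J}|\E_h\Delta Y_h|\Big].
\]

\paragraph{Conclusion.}
Sum the last bound over blocks, colors, the two parts of $Z$, and the $O(S^2\ell)$ bands, using \eqref{eq:Z}, \eqref{eq:osc} and \eqref{eq:poly}. This bounds $\E\sum_h|\Delta X^0_h|$. Shifting $V$ in time changes neither $B$ nor $D$, so the same bound holds for every $X^\sigma$. Therefore
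\[
B\le CS^4\ell^2\Big(\sqrt{\ell D(SB+1)}+D\Big).
\]
Since $B$ is finite and $D\ge1$, this gives $B\le C_0S^9\ell^5D$.\qed

\section{Other Missing Proofs}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k$ be the largest power of two with $k\le S/7$. A \emph{slot} consists of $T=2\log_2k+3$ steps. Put $H_0=\lfloor H/(32T)\rfloor$, so that $\bar H/100\le H_0\le\bar H$. For (a), let $\nu$ be the largest odd integer with $(3\nu^3)^d\le H_0$. The hypotheses give
\[\nu\ge7,\qquad\nu^d\ge c^d\bar H^{1/3},\qquad(4\nu+2)d+3\le k.\]
Set $n=\nu^{2d}$, $G=(\nu/6)^d$, $x=128\epsilon/G\le1/8$ and $m=\lfloor1/(4x)\rfloor$. The lower bound on $\epsilon$ gives $m\le\bar H/512\le H_0$. Divide time into $m$ \emph{periods} of $\lfloor(H-1)/(mT)\rfloor$ slots each. Leftover steps use the kernel of the last period.

\paragraph{The MDP.}
There are $k$ \emph{registers}, one of which is $s_1$. In a register, the agent can stay or enter a binary tree with $k$ leaves. Each action at a leaf rolls its own \emph{die}, so there are $kA$ dice. A roll leads to an absorbing sink with probability $1/n$. Otherwise, in period $b$, die $i$ leads to a \emph{face}:
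\[
(j,\pm)\ \text{ with probability }\ \frac{\bar p_b\pm\omega_{ijb}\,x}{2k}\quad(j\in[k]),\qquad\text{a neutral face with probability }1-\bar p_b .
\]
Here $\bar p_b=1/4+2xb$, and $\omega\in\{\pm1\}^{k^2Am}$ is unknown. Since $\bar p_b+x=\bar p_{b+1}-x$, the kernel is monotone for every $\omega$.

A face has three actions. They lead to a state \emph{heads}, to a state \emph{tails}, or to one of the two uniformly at random. Heads and tails are the roots of two binary trees whose leaves are the registers. In all trees, the agent chooses the child. This uses at most $7k$ states, and a trip from register to register takes one slot. Spare states are isolated, and spare actions are duplicates. The reward is $1$ for being in a designated register at step $H$.

\paragraph{Two sign vectors give opposite coins.}
By the Gilbert--Varshamov bound, there is a set $\Omega$ of at least $\exp(k^2Am/8)$ sign vectors, any two of which differ in at least a quarter of their coordinates. Fix $\omega\ne\omega'$ in $\Omega$. Some die $i$ then has at least $m/8$ periods in which $\omega_{ijb}\ne\omega'_{ijb}$ for at least $k/8$ indices $j$. These periods contain at least $H_0$ slots.

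Our policy rolls only this die, and only in these slots. For each differing $j$, it sends the face favored by $\omega$ to heads and the other one to tails. At all other faces it takes the random action. Given that a roll avoids the sink, heads has probability at least $\frac12+\frac x{16}$ under $\omega$ and at most $\frac12-\frac x{16}$ under $\omega'$.

\paragraph{A Markov policy amplifies the bias.}
A level-$0$ \emph{toss} takes one slot. It moves an agent that is in a given input register to a given heads register or tails register. An agent in any other register stays there.

A level-$(l+1)$ toss simulates $\nu^2$ steps of a $\pm1$ walk that starts at $0$ and is frozen at $\pm\nu$. It uses two private banks of $2\nu+1$ registers in alternation. In each round, and for each position in turn, it applies a level-$l$ toss from that position to its two neighbors in the other bank. For a frozen position, both outputs are the same position. The first round reads the input register. The last round writes to the output register given by the sign of the final position, which is non-zero because $\nu$ is odd.

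The schedule is fixed in advance, so one level-$d$ toss is a deterministic Markov policy. It uses at most $(3\nu^3)^d\le H_0$ slots and at most $k$ registers. Every surviving trajectory rolls exactly $n$ times. So survival has probability $(1-1/n)^n\ge1/4$, and conditioning on it simply removes the sink from each roll.

Consider a walk whose steps are $+1$ with probability $\frac12+y$, where $0\le y\le1/(8\nu)$. Let $W$ be its final position and $\tau$ its number of unfrozen steps. By Kolmogorov's inequality, it freezes within $\nu^2/4$ steps with probability at most $(\nu^2/4)/(15\nu/16)^2<0.3$. So $\E\tau\ge\nu^2/6$. Reflection shows that $\Prob(W=j)\ge\Prob(W=-j)$ for $j>0$. By Wald's identity,
\[
\Prob(W>0)-\tfrac12=\tfrac12\E\,\mathrm{sign}(W)\ge\frac{\E W}{2\nu}=\frac{y\,\E\tau}\nu\ge\frac{\nu y}6 .
\]
By monotone coupling, if each step has conditional bias at least $y\ge0$, the sign has bias at least $\min\{\nu y/6,1/48\}$. By induction, the level-$d$ toss has bias at least $\min\{Gx/16,1/48\}=8\epsilon$ under $\omega$. Symmetrically, its bias is at most $-8\epsilon$ under $\omega'$. Take $s_1$ as its input and the rewarded register as its heads output. Its values under $\omega$ and $\omega'$ then differ by at least $4\epsilon$.

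\paragraph{Information.}
Consequently, correct answers for all Markov policies identify $\omega\in\Omega$. Compare each instance with the kernel given by $\omega=0$. One roll has KL divergence at most $x^2/\bar p_b\le4x^2$. Because of the sink, any exploration strategy rolls at most $n$ times per episode in expectation. Fano's inequality gives $4Knx^2\ge k^2Am/16-\ln2$. Hence
\[
K\ge\frac{cS^2A}{nx^3}\ge\frac{cS^2A}{\epsilon^3}\Big(\frac\nu{216}\Big)^d ,
\]
which proves (a).

For (b), take $d=1$ and let $\nu$ be the largest odd integer with $\nu^2\le H_0$. Again $m\le\bar H/512$. A history-dependent policy remembers the position of the walk, so it needs only $\nu^2$ slots and two registers. The rest is unchanged and gives $K\ge cS^2A\nu/\epsilon^3$.\qed

\subsection{Proof of Proposition~\ref{prop:limits}}

In $s_1$ the agent may \emph{wait} or \emph{go}. The other states are a middle state, a goal and a sink. Only the goal pays, and it leads to the sink. In (i) and (iii) it pays $1$, and $\tau$ is uniform in $[H-2]$.

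(i) Going at step $h$ leads to the middle state if $h\le\tau$, and to the sink otherwise. At step $h$, the middle state leads to the goal if $h>\tau$, and to the sink otherwise. This kernel is monotone, and only going at step $\tau$ reaches the goal. Once the agent's randomness is fixed, an episode has at most three outcomes. So the agent succeeds with probability at most $3^K/(H-2)$.

(ii) Put $\gamma=4\epsilon$, $m=\lfloor1/(4\gamma)\rfloor$ and $\bar p_h=1/4+\gamma\min\{h,m+1\}$. For $\tau\in[m]$, going at step $h$ leads to the goal with probability $\bar p_h+\gamma\,\mathbb I[h=\tau]$, and to the sink otherwise. This kernel is monotone. The goal pays $1/(4\bar p_h)$ at step $h+1$ for $h\le m$, and nothing at other steps. Going at step $\tau$ beats every other choice by at least $2\epsilon$. Consider the kernel without the bump. Under it, some $\tau$ is tried at most $3K/m$ times in expectation and is returned with probability at most $3/m$. The KL divergence between this kernel and instance $\tau$, over the whole exploration phase, is at most $C\gamma^2K/m$. Pinsker's inequality forces $K\ge cm/\gamma^2=\Omega(\epsilon^{-3})$.

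(iii) Let going at step $h$ lead to the goal if $h=\tau$, and to the sink otherwise. Each episode tests one step, so the agent succeeds with probability at most $(K+1)/(H-2)$.\qed

\end{document}
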